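# Optimal Averaging of Nested Restricted Linear Models under Sparse Gaussian Dependence of Unknown Pattern

Claude

*Autonomous unpublished manuscript*

Averaging restricted linear models requires a penalty that depends on the error covariance matrix. Standard estimates of this penalty use a time order, clusters, or replications to locate the correlated errors. This paper shows that no such information is needed for Gaussian errors with a common unknown variance. The covariance matrix is assumed to have bounded entries, eigenvalues bounded away from zero, and rows in a fixed $\ell_q$ ball with $q<1$. A criterion built from the sine and the hyperbolic sine of the residuals asymptotically attains the optimal risk over continuous weights on any number of nested models, provided that this risk diverges and the maximal leverage tends to zero. When the optimal risk and the reciprocal leverage are at least $r$, the minimax relative excess risk, in the worst case over designs, has the exact order $(\log r)^{q-1}$. No estimator is uniformly optimal when $q=1$. The same is true when the variances are unequal and unknown, even if each error is correlated with at most one other.

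## 1. Introduction

A portfolio that tracks a target return is a regression whose coefficients sum to one, and an average of such portfolios is again a portfolio. With this motivation, Xie and Du [1] averaged nested restricted least squares estimators under dependent Gaussian errors. Their criterion contains the penalty $\operatorname{tr}(P(w)\Omega)$, where $P(w)$ is the averaged hat matrix and $\Omega$ is the error covariance matrix. They pointed out the difficulty of estimating $\Omega$ and obtained a feasible rule only for independent and identically distributed errors. They also left open the case of continuous weights.

For independent errors the theory is well developed. Li [2] and Andrews [3] proved the asymptotic optimality of selection criteria, and Hansen [4] did so for averaging with discrete weights. Wan et al. [5] and Peng et al. [6] treated continuous weights. Peng [7] found the minimax excess risk for convex combinations of affine estimators. Hansen and Racine [8] allowed unknown heteroscedasticity.

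For dependent errors, Zhang et al. [9] justified jackknife averaging under conditions that restrict the candidate set and make the effect of the correlations on the criterion negligible. Methods that correct for this effect need to know where the correlations are. Cheng et al. [10] used the time order of a stationary series, and Hansen [11] used known clusters. Bickel and Levina [12] estimated sparse covariance matrices of unknown pattern, but from many independent copies of the vector. Song [13] observed that, without the dependence ordering, no consistent estimator was available even for the variance of a sample mean.

This paper asks whether optimal averaging is possible from a single response vector when it is unknown which errors are correlated. The penalty of a large model is a sum of many variances, and it turns out that this sum can be estimated. Consider Gaussian errors and nested models. Let $R^*$ be the smallest total risk over continuous weights, and let $h$ be the largest leverage. We prove the following.

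1. Suppose that the errors have a common bounded variance, that the eigenvalues of $\Omega$ are bounded below, and that its rows lie in a fixed $\ell_q$ ball with $q<1$. Then one explicit criterion is asymptotically optimal in risk whenever $R^*\to\infty$ and $h\to0$. No candidate model needs to be correct (Theorems 5 and 6).
2. Over all such problems with $R^*\ge r$ and $h\le1/r$, the minimax relative excess risk is of order $(\log r)^{q-1}$. The lower bound covers all estimators. For $q=1$, where only the absolute row sums are bounded, the relative excess risk does not tend to zero (Theorem 11).
3. Unequal variances can be handled if their ratios are known, or if the covariances decay along a known order (Theorem 7). If both the variances and the pattern are unknown, uniform optimality is impossible even when dependence is confined to pairs (Theorem 12).

The construction rests on a Gaussian identity for the sine and the hyperbolic sine (Lemma 1). Several supporting ideas come from earlier work. Efron [14] used the fact that nonlinear functions of correlated normal variables involve powers of the correlations. The duality between polynomial approximation and moment matching follows Lepski et al. [15] and Cai and Low [16]. Han and Niles-Weed [17] gave related second moment bounds for permutation mixtures. Our treatment of the weights is a level set form of the isotonic representation of Chen et al. [18], and one term of the criterion is borrowed from $Q$-aggregation [19].

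Section 2 describes the model, and Section 3 represents the squared error. Section 4 introduces the criterion and proves its optimality. Section 5 gives the lower bounds, and Section 6 concludes.

## 2. Model Set-Up and Average Estimator

The restricted model of [1] has the form $Y=\mathbf X\theta+\mathbf Z\psi+e$ subject to $\theta=A\psi+b$, with $A$ and $b$ known. Substitution gives $Y-\mathbf Xb=(\mathbf Z+\mathbf XA)\psi+e$, and each candidate model retains an initial segment of the columns of $\mathbf Z+\mathbf XA$. After subtracting the known vector $\mathbf Xb$, it is therefore enough to study

$$Y=\mu+e,\qquad e\sim N(0,\Omega),\qquad\mu\in\mathbb R^n,\tag{1}$$

with distinct nonrandom subspaces $V_1\subset\dots\subset V_M$, where $V_M\ne\{0\}$.

Let $P_m$ be the orthogonal projection onto $V_m$. Set

$$k_m=1+\dim V_m,\qquad h=\max_i(P_M)_{ii},\qquad \hat e_m=(I-P_m)Y,$$

$$B_m=\|(I-P_m)\mu\|^2,\qquad S_m=\operatorname{tr}(P_m\Omega).$$

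For $w$ in the simplex $\mathscr W=\{w\in[0,1]^M:\sum_mw_m=1\}$, the average estimator is $\hat\mu(w)=P(w)Y$, where $P(w)=\sum_mw_mP_m$.

*Assumption 1.* For some $q\in[0,1]$ and $K\ge2$, the matrix $\Omega$ belongs to the class $\mathscr S_q(K)$ defined by

$$\Omega_{11}=\dots=\Omega_{nn}=\sigma^2\le K,\qquad\lambda_{\min}(\Omega)\ge\frac1K,\qquad\max_i\sum_j|\Omega_{ij}|^q\le K.\tag{2}$$

Here $\sigma^2$ is unknown and $0^0=0$, so $q=0$ allows at most $K$ nonzero entries in each row. The class is invariant under relabelling of the observations.

By (2), the absolute row sums of $\Omega$, and hence $\|\Omega\|$, are at most $K^2$. Since $2|(P_m)_{ij}|\le(P_m)_{ii}+(P_m)_{jj}$, every symmetric nonnegative array $(a_{ij})$ satisfies

$$\sum_{i,j}|(P_m)_{ij}|a_{ij}\le k_m\max_i\sum_ja_{ij}.\tag{3}$$

Constants $c,C$ depend only on $q$, $K$, and the tuning functions of Section 4. Constants $C_p$ also depend on $p$. We use three standard Gaussian inequalities [20, 21].

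- **(G1)** If $F$ is $\Lambda$-Lipschitz, then $\|F(e)-EF(e)\|_{L^p}\le C_p\Lambda\|\Omega\|^{1/2}$.
- **(G2)** If $F$ is a polynomial of degree at most two, then $\|F(e)-EF(e)\|_{L^p}\le C_p\{\operatorname{Var}F(e)\}^{1/2}$.
- **(G3)** For square integrable $F,G$, one has $|\operatorname{Corr}(F(e_i),G(e_j))|\le|\operatorname{Corr}(e_i,e_j)|$.

Scalar functions act on vectors coordinatewise, and $\circ$ denotes the entrywise product. For an odd function $g$, write

$$\bar g(x)=g(x)-x\,Eg'(e_1).$$

By Gaussian integration by parts, $\bar g(e_1)$ is the residual of $g(e_1)$ after projection on $e_1$. In particular, $\operatorname{Var}\bar g(e_1)\le\operatorname{Var}g(e_1)$.

**Lemma 1.** *Let $t>0$, $f(x)=\sin(tx)/t$, and $s_0(x)=\sinh(tx)/t$. For all $i,j$,*

$$-E\{\bar f(e_i)\bar s_0(e_j)\}=\Omega_{ij}-\frac{\sin(t^2\Omega_{ij})}{t^2}.\tag{4}$$

*Proof.* The two variances are equal, so $E\exp(\mathrm ite_i\pm te_j)=\exp(\pm\mathrm it^2\Omega_{ij})$. Hence $Ef(e_i)s_0(e_j)=\sin(t^2\Omega_{ij})/t^2$. Moreover,

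$$Ef'(e_1)\,Es_0'(e_1)=\exp(-t^2\sigma^2/2)\exp(t^2\sigma^2/2)=1.$$

Since $Eg(e_i)e_j=\Omega_{ij}Eg'(e_1)$, removing the two linear parts subtracts exactly $\Omega_{ij}$. □

For large $t$, the right side of (4) is close to $\Omega_{ij}$. The left side is accessible because a least squares fit removes the linear parts automatically, as the next lemma shows. Define

$$J_m(v)=\max_{x\in V_m}\Big\{2\langle x,v\rangle-\|x\|^2-h^{-3/4}\sum_ix_i^4\Big\}.\tag{5}$$

Without the quartic term, $J_m(v)$ would equal $\|P_mv\|^2$. That term protects against the approximation error left in the residuals.

**Lemma 2.** *Let $g$ be odd and three times continuously differentiable, with $|g'|,|g''|,|g'''|\le\Lambda$ and $\Lambda\ge1$. Put $J=J_m(g(\hat e_m))$. Then*

$$\big|EJ-E\|P_m\bar g(e)\|^2\big|\le C\Lambda^4h^{1/4}(k_m+B_m),\tag{6}$$

$$\|J-EJ\|_{L^p}\le C_p\Lambda^2\{k_m+\Lambda^2h^{1/4}(k_m+B_m)\}^{1/2}.\tag{7}$$

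*Proof.* Drop the index $m$. Put $b=(I-P)\mu$, $\delta=b-Pe$, and $\phi_i=g'(e_i)-Eg'(e_1)$. As $\hat e=e+\delta$, Taylor's formula gives

$$g(\hat e)=g(e)+g'(e)\circ\delta+\omega,\qquad|\omega_i|\le\min\{\Lambda\delta_i^2/2,\,2\Lambda|\delta_i|\}\le\Lambda|\delta_i|^{3/2}.$$

Since $P\delta=-Pe$, it follows that

$$Pg(\hat e)=z+y+P\omega,\qquad z=P\bar g(e),\qquad y=P(\phi\circ\delta).$$

Young's inequality gives $2|x_i\omega_i|\le h^{-3/4}x_i^4+2h^{1/4}\Lambda^2\delta_i^2$. Use it with an arbitrary $x\in V$ for an upper bound on $J$, and with $x=z$ for a lower bound. This yields

$$\big|J-\|z\|^2\big|\le2\|z\|\|y\|+\|y\|^2+2h^{-3/4}\sum_iz_i^4+2h^{1/4}\Lambda^2\|\delta\|^2.\tag{8}$$

Each $z_i$ has mean zero and is $2\Lambda P_{ii}^{1/2}$-Lipschitz in $e$. By (G1),

$$E\|z\|^2\le C\Lambda^2k,\qquad E\sum_iz_i^4\le C\Lambda^4hk.$$

Also $E\|\delta\|^2\le C(k+B)$. Thus (6) follows from (8) once we show

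$$E\|y\|^2\le C\Lambda^2h^{1/2}(k+B).\tag{9}$$

By (G1), $\|\operatorname{Cov}\phi\|\le C\Lambda^2$. Therefore

$$E\|P(\phi\circ b)\|^2\le C\Lambda^2\sum_ib_i^2P_{ii}\le C\Lambda^2hB.$$

For the other part of $y$, put $Q=P\Omega$, $\phi_i'=g''(e_i)$, and $\phi_i''=g'''(e_i)$. Two Gaussian integrations by parts give

$$\begin{aligned}E\{\phi_i\phi_j(Pe)_i(Pe)_j\}={}&(P\Omega P)_{ij}E\phi_i\phi_j+Q_{ii}Q_{jj}E\phi_i'\phi_j'\\&+Q_{ij}Q_{ji}E\phi_i'\phi_j'+Q_{ii}Q_{ji}E\phi_i''\phi_j+Q_{ij}Q_{jj}E\phi_i\phi_j''.\end{aligned}$$

Multiply by $P_{ij}$ and sum over $i,j$. We have $\|Q\|_F^2\le Ck$, and $|Q_{ij}|$ is at most $h^{1/2}$ times the norm of the $j$th column of $Q$.

The matrix $P\circ P\Omega P$ is nonnegative definite, so the first term contributes at most $C\Lambda^2\operatorname{tr}(P\circ P\Omega P)\le C\Lambda^2hk$. The second contributes at most $\Lambda^2\sum_iQ_{ii}^2\le C\Lambda^2hk$. The last three contribute at most $C\Lambda^2h^{1/2}\|P\|_F\|Q\|_F\le C\Lambda^2h^{1/2}k$. This proves (9).

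For (7), let $x$ be the maximizer in (5). Differentiating along the ray through $x$ gives $J_m(v)=\|x\|^2+3h^{-3/4}\sum_ix_i^4\ge\|x\|^2$. Hence

$$J_m(v')\ge J_m(v)-2J_m(v)^{1/2}\|v-v'\|,$$

and $J_m^{1/2}$ is 2-Lipschitz. So $J^{1/2}$ is $2\Lambda$-Lipschitz in $e$, and (G1) gives $\|J-EJ\|_{L^p}\le C_p\{\Lambda^2+\Lambda(EJ)^{1/2}\}$. Now apply (6). □

## 3. Average Squared Error

We omit the factor $1/n$ from the average squared error and write

$$L(w)=\|\hat\mu(w)-\mu\|^2,\qquad R(w)=EL(w),\qquad R^*=\min_{w\in\mathscr W}R(w).$$

Identify $w$ with its quantile function

$$m_w(u)=\min\{m:w_1+\dots+w_m\ge u\},\qquad0<u<1.$$

Every nondecreasing map from $(0,1)$ to $\{1,\dots,M\}$ equals some $m_w$ almost everywhere. Put

$$F_u(m)=uB_m+(1-u)S_m,\qquad X_m=\langle e,(I-P_m)\mu\rangle,\qquad W_m=\|P_me\|^2-S_m.$$

**Lemma 3.** *With $m=m_w(u)$ inside the integrals,*

$$\|Y-\hat\mu(w)\|^2=2\int_0^1u\|\hat e_m\|^2\,du,\qquad R(w)=2\int_0^1F_u(m)\,du,\tag{10}$$

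$$L(w)=R(w)+2\int_0^1\{(1-u)W_m-(1-2u)X_m\}\,du.\tag{11}$$

*Proof.* We have $P(w)=\int P_m\,du$ and $P_mP_{m'}=P_{\min(m,m')}$. Therefore

$$P(w)^2=2\int(1-u)P_m\,du,\qquad(I-P(w))^2=2\int u(I-P_m)\,du.$$

Subtracting the second identity from $I-P(w)$ gives $P(w)(I-P(w))=\int(1-2u)(I-P_m)\,du$. The claims follow by expanding the squares. □

## 4. The Sine–Sinh Information Criterion and Asymptotic Optimality

No quadratic form in $Y$ estimates $S_m$ with uniformly small relative bias over $\mathscr S_q(K)$. To see this, let $P_m$ average over $k$ blocks of even length $\ell$, and compare two situations.

- The mean is zero, the variances are one, and the pairs of a uniformly random perfect matching of each block have covariance $1/2$.
- The errors are independent with variance $1-1/(2\ell-2)$, and the blocks have independent constant means with law $N(0,1/(2\ell-2))$.

The matrix $E(YY^T)$ is the same in both situations. However, $S_m=3k/2$ in the first and $S_m\le k$ in the second. We therefore use a nonlinear estimate, based on Lemmas 1 and 2.

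*Assumption 2.* The tuning functions $t,\varepsilon:[1,\infty)\to(0,\infty)$ are nondecreasing and nonincreasing, respectively. For all sufficiently large $N$,

$$t(N)^2\le\frac{\log N}{360K},\qquad\varepsilon(N)\ge2K\,t(N)^{2q-2}.\tag{12}$$

It follows that $\varepsilon(N)\ge c/\log(2N)$ for all $N\ge1$. Two choices are

$$t(N)^2=\frac{\log(2N)}{720K},\qquad\varepsilon(N)=2K\,t(N)^{2q-2},\tag{13}$$

$$t(N)^2=\sqrt{\log(2N)},\qquad\varepsilon(N)=\frac1{\log\log(16N)}.\tag{14}$$

Choice (14) is admissible for every $q<1$ and every $K$, and requires knowledge of neither.

Set $N_m=\min(k_m,1/h)$, $t_m=t(N_m)$, $\varepsilon_m=\varepsilon(N_m)$, $T_m=N_m^{1/40}$, and $\alpha=h^{1/30}$. Define

$$f_m(x)=\frac{\sin(t_mx)}{t_m},\qquad s_m(x)=\frac{T_m\sinh(t_mx)}{t_m\{T_m+\cosh(t_mx)\}},\qquad g_m^\pm=\frac{s_m\pm f_m}2.$$

The estimated penalty and the criterion are

$$\hat S_m=J_m(g_m^-(\hat e_m))-J_m(g_m^+(\hat e_m)),\tag{15}$$

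$$\mathcal C(w)=\|Y-\hat\mu(w)\|^2+2\sum_mw_m\{\hat S_m+\varepsilon_mk_m+\alpha\|\hat e_m\|^2\}.\tag{16}$$

Apart from the truncation in $s_m$ and the quartic term in (5), the estimate is simply

$$-t_m^{-2}\sin(t_m\hat e_m)^TP_m\sinh(t_m\hat e_m).$$

Let $\hat w$ minimize (16) over $\mathscr W$. Both (5) and (16) are convex optimization problems.

Below, $Z\ge1$ denotes a random variable that does not depend on $m$, $u$, or $w$ and satisfies $EZ^p\le C_p$ for all $p$. It may change from line to line.

**Lemma 4.** *Under Assumptions 1 and 2, there is a constant $h_0>0$ such that, if $h\le h_0$, then for all $m$*

$$|X_m|\le Zk_m^{1/8}B_m^{1/2},\qquad|W_m|\le Zk_m^{5/8},\tag{17}$$

$$|\hat S_m-S_m|+\alpha S_m+2|W_m|\le\tfrac12\alpha B_m+\tfrac34\varepsilon_mk_m+Z.\tag{18}$$

*Proof.* Drop the index $m$ for the moment. By (12), $\exp(9Kt^2)\le CT$.

The functions $H_1=\sinh/(T+\cosh)$ and $H_2=\cosh/(T+\cosh)$ are bounded by one and satisfy $H_1'=H_2-H_1^2$ and $H_2'=H_1-H_1H_2$. Hence the first three derivatives of $g^\pm$ are bounded by $CT(1+t^2)\le CT^2$. Lemma 2 applies with $\Lambda=CT^2$, for which

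$$\Lambda^4h^{1/4}\le Ch^{1/20},\qquad\Lambda^2\le Ck^{1/10}.$$

By (6) and polarization,

$$\Big|E\hat S+\sum_{i,j}P_{ij}E\{\bar f(e_i)\bar s(e_j)\}\Big|\le Ch^{1/20}(k+B).$$

Next, $|s(x)-s_0(x)|\le|x|\exp(2t|x|)/T$. Therefore

$$E\{s(e_1)-s_0(e_1)\}^2\le C\exp(9Kt^2)/T^2\le C/T.$$

By (G3), (3), and $|f(x)|\le|x|$, replacing $s$ by $s_0$ changes the double sum by at most $CkT^{-1/2}$. Apply Lemma 1, the inequality $|\sin x|\le|x|^q$, and (3). Together with (7), this gives

$$|E\hat S_m-S_m|\le Ch^{1/20}B_m+(Kt_m^{2q-2}+CN_m^{-1/80})k_m,\tag{19}$$

$$\|\hat S_m-E\hat S_m\|_{L^p}\le C_pk_m^{1/10}(k_m+h^{1/20}B_m)^{1/2}.\tag{20}$$

Also $\|X_m\|_{L^p}\le C_pB_m^{1/2}$ and $\|W_m\|_{L^p}\le C_pk_m^{1/2}$, by (G2).

The $k_m$ are distinct positive integers. Thus, if variables $U_m$ have uniformly bounded moments of every order, so does $\max_mk_m^{-1/8}|U_m|$: sum the $p$th moments with $p>8$. This proves (17). With Young's inequality it also gives

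$$|\hat S_m-E\hat S_m|+2|W_m|\le Zk_m^{1/4}(k_m+h^{1/20}B_m)^{1/2}\le h^{1/20}B_m+k_m^{7/8}+Z.$$

The left side of (18) is therefore at most

$$Ch^{1/20}B_m+(Kt_m^{2q-2}+CN_m^{-1/80})k_m+Z.$$

By (12), the coefficient of $k_m$ is at most $3\varepsilon_m/4$ when $N_m$ is at least some constant $N_*$. Choose $h_0\le1/N_*$ so small that $Ch^{1/20}\le\alpha/2$ for $h\le h_0$. If $N_m<N_*$, then $k_m<N_*$, and the middle term is absorbed in $Z$. □

**Theorem 5.** *Let Assumptions 1 and 2 hold and let $h\le h_0$. For every $n$, $M$, and $\mu$,*

$$EL(\hat w)\le R^*+C\varepsilon_*(1+R^*),\qquad\varepsilon_*=\varepsilon\big(\min\{\sqrt{1+R^*},\,1/h\}\big).\tag{21}$$

*Proof.* Put

$$G_u(m)=(u+\alpha)(\|\hat e_m\|^2-\|e\|^2)+\hat S_m+\varepsilon_mk_m.$$

By (10), $\mathcal C(w)$ equals $2\int G_u(m_w(u))\,du$ plus a term free of $w$. Since $\|\hat e_m\|^2$ is nonincreasing in $m$, the smallest minimizer of $G_u$ is nondecreasing in $u$. It is thus the quantile function of a weight vector. Consequently $m_{\hat w}(u)$ minimizes $G_u$ for almost every $u$.

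From $\|\hat e_m\|^2-\|e\|^2=B_m+2X_m-S_m-W_m$, one gets

$$G_u(m)-F_u(m)=\alpha B_m+\varepsilon_mk_m+2(u+\alpha)X_m+\{\hat S_m-S_m-\alpha S_m-(u+\alpha)W_m\}.$$

Let $\rho=1+R^*$ and $\gamma=\rho^{-1/4}/2$. Because $\varepsilon_m\ge c/\log(2k_m)$, we have

$$k_m^{3/4}\le\varepsilon_mk_m/8+C.\tag{22}$$

By (17), $2|X_m|\le\gamma B_m+Zk_m^{1/4}\rho^{1/4}$. Hence

$$2(u+\alpha)|X_m|\le(\gamma u+\alpha/2)B_m+\varepsilon_mk_m/8+Z\rho^{1/2}.$$

Together with (18), this yields

$$(1-\gamma)F_u(m)+\frac{\varepsilon_mk_m}8-Z\rho^{1/2}\le G_u(m)\le(1+\gamma)F_u(m)+2\alpha B_m+2\varepsilon_mk_m+Z\rho^{1/2}.\tag{23}$$

The lower bound on $\varepsilon(\cdot)$ gives $\alpha+\gamma\le C\varepsilon_*$. Separating the cases $k_m\ge\rho^{1/2}$ and $k_m<\rho^{1/2}$, and using $k_m\le1+KS_m$, gives $\varepsilon_mk_m\le K\varepsilon_*S_m+C\rho^{1/2}$. So the right side of (23) is at most

$$(u+\beta)B_m+(1-u+\beta)S_m+Z\rho^{1/2},\qquad\beta=C\varepsilon_*.$$

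The function $\varphi(u)=\min_mF_u(m)$ is concave and nonnegative. By (10), $\max\varphi\le2\int\varphi\le R^*$. Define

$$\tilde\varphi(u)=\min_m\{(u+\beta)B_m+(1-u+\beta)S_m\}=(1+2\beta)\,\varphi\Big(\frac{u+\beta}{1+2\beta}\Big).$$

Then $2\int\tilde\varphi\le(1+2\beta)^2R^*$ and $\tilde\varphi\le CR^*$. By (23), every minimizer $m$ of $G_u$ satisfies

$$F_u(m)+\varepsilon_mk_m/8\le(1+2\gamma)\tilde\varphi(u)+Z\rho^{1/2}\le Z\rho.\tag{24}$$

In particular, $B_m\le Z\rho/u$ and, by (22), $k_m\le Z\rho^2$. Now (17) and (22) give

$$|X_m|\le Z\rho^{3/4}u^{-1/2},\qquad|W_m|\le\varepsilon_mk_m/8+Z.$$

Substitute these bounds and (24) into (10) and (11), with $m=m_{\hat w}(u)$. The result is

$$L(\hat w)\le(1+2\gamma)(1+2\beta)^2R^*+Z\rho^{3/4}.$$

Taking expectations and using $\rho^{-1/4}\le C\varepsilon_*$ proves (21). □

**Theorem 6.** *Let Assumption 1 hold with fixed $q<1$ and $K$, and use (13) or (14). Along any sequence of problems with $h\to0$ and $R^*\to\infty$,*

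$$\limsup\frac{EL(\hat w)}{R^*}\le1.$$

*If also $R^*\ge\log^3(3+\|\mu\|)$, then*

$$\frac{L(\hat w)}{\inf_{w\in\mathscr W}L(w)}\xrightarrow{p}1.\tag{25}$$

*Proof.* The first claim follows from (21).

For $m=m_w(u)$, formula (10) and the monotonicity of $B_m$ and $S_m$ give $u^2B_m\le R(w)$ and $(1-u)^2S_m\le R(w)$. When $R^*\ge1$, it follows that

$$k_m\le\frac{CR(w)}{(1-u)^2},\qquad B_m^{1/2}\le\min\Big\{\frac{R(w)^{1/2}}u,\ \|\mu\|\Big\}.$$

Inserting (17) into (11) and integrating gives

$$|L(w)-R(w)|\le ZR(w)^{5/8}\log(3+\|\mu\|).$$

Thus $\sup_w|L(w)/R(w)-1|\le Z(R^*)^{-1/24}$, and $\inf_wL(w)/R^*\to1$ in probability. The nonnegative variable $L(\hat w)/R^*$ is at least $1-o_p(1)$ and has mean at most $1+o(1)$. It therefore tends to one in probability. □

The same penalty selects a single portfolio. Let $\hat m$ minimize $G_{1/2}$, which can be done from the data. Its loss is $2F_{1/2}(\hat m)+W_{\hat m}$. Under the conditions of the first part of Theorem 6, inequality (24) bounds its expectation by $(1+o(1))\min_m(B_m+S_m)$.

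We next allow unequal variances. Part (ii) uses the classical banded estimate. It covers the covariance matrix of [1], an arbitrary diagonal plus autocovariances $\varrho_j$, when its eigenvalues are bounded above and below and $\sum_jj^\nu|\varrho_j|$ is bounded.

**Theorem 7.** *Under Assumption 2, the conclusion of Theorem 5 holds in each of the following cases.*

*(i) $\Omega_{ij}=v_iv_j\Omega^\circ_{ij}$, where $\Omega^\circ\in\mathscr S_q(K)$ and the $v_i\in[1/K,K]$ are known. In the $i$th coordinate, $g_m^\pm(x)$ is replaced by $v_ig_m^\pm(x/v_i)$, and $\varepsilon$ is replaced by $K^2\varepsilon$.*

*(ii) The variances are unknown, $\lambda_{\min}(\Omega)\ge1/K$, and $\max_i\sum_j(1+|i-j|)^\nu|\Omega_{ij}|\le K$ for some $\nu>0$. The estimate (15) is replaced by $\hat e_m^TA_m\hat e_m$, where $(A_m)_{ij}=(P_m)_{ij}1\{|i-j|\le N_m^{1/2}\}$. The constants may depend on $\nu$.*

*Proof.* It suffices to establish Lemma 4.

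(i) The proof of Lemma 2 uses only that the coordinate functions are odd, have bounded derivatives, and have the same mean derivative. These properties are preserved. Identity (4) holds for $\Omega^\circ$ and is multiplied by $v_iv_j$. Hence (19) and (20) hold with $K^3t_m^{2q-2}$ in place of $Kt_m^{2q-2}$.

(ii) We have $\|A_m\|\le3N_m^{1/2}h\le3h^{1/2}$ and $\|A_m\|_F^2\le k_m$. The matrix $\Omega-(I-P_m)\Omega(I-P_m)$ has trace norm at most $Ck_m$. With (3), this gives

$$|E\hat S_m-S_m|\le Ch^{1/2}(k_m+B_m)+KN_m^{-\nu/2}k_m.$$

Also $\operatorname{Var}\hat S_m\le C(k_m+hB_m)$, so (G2) gives (20). Since $N^{-\nu/2}=o(\varepsilon(N))$, the rest of the proof is unchanged. □

## 5. The Exact Rate and Impossibility Results

For a class $\mathscr S$ of covariance matrices, define the minimax relative excess risk

$$\mathcal E(r;\mathscr S)=\sup_{h\le1/r}\ \inf_{\tilde\mu}\ \sup_{\mu,\ \Omega\in\mathscr S:\ R^*\ge r}\Big(\frac{E\|\tilde\mu-\mu\|^2}{R^*}-1\Big).\tag{26}$$

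The first supremum is over all sample sizes and nested families. The infimum is over all estimators, whether or not they are model averages.

Our lower bounds use one design. Let $k=\lceil r^4\rceil$, let $\ell$ be even, and let $n=k\ell+1$. Divide the first $k\ell$ coordinates into $k$ blocks of length $\ell$. Take $V_1=\{0\}$, and let $V_2$ consist of the vectors that are constant on blocks and vanish in the last coordinate. Then $h=1/\ell$.

Write $\mu=\mu_0+\theta$, where $\mu_0=(0,\dots,0,\sqrt r)^T$ and $\theta_n=0$. This ensures $R^*\ge r$.

**Lemma 8.** *Let $\kappa\ge1$ and $r^{-1/4}\le\eta\le1$. Consider two priors on $(\theta,\Omega)$ with $\Omega\in\mathscr S$ and $\|\Omega\|\le2$. Suppose that $\theta=0$ under prior 0, and that under prior 1*

$$E\|P_2\theta\|^2\ge\eta k,\qquad E\|\theta\|^4\le(\kappa\eta k)^2.$$

*Suppose also that $\ell\ge r$ and that the two marginal laws of $Y$ are within $1/r$ in total variation. Then $\mathcal E(r;\mathscr S)\ge\eta/(4\kappa)$ for $r\ge r_0(\kappa)$.*

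*Proof.* We may assume that the risk of $\tilde\mu$ is at most $2R^*$ throughout. Put $\tilde\theta=\tilde\mu-\mu_0$. Under prior 0 we have $R^*=r$, so the event $\|\tilde\theta\|>r$ has probability at most $2/r$. Under prior 1 its probability is at most $3/r$.

Let $A=E_1\|\theta\|^2$, so that $\eta k\le A\le\kappa\eta k$. Outside that event, $\|\tilde\theta-\theta\|^2\ge\|\theta\|^2-2r\|\theta\|$. By the Cauchy–Schwarz inequality,

$$E_1\|\tilde\theta-\theta\|^2\ge A-\kappa\eta k\sqrt{3/r}-2r\sqrt A\ge A\{1-O(r^{-1/2})\}.$$

On the other hand, giving weight $\lambda=\eta/(2+\eta)$ to $V_2$ shows that

$$E_1R^*\le r+A-(2\lambda-\lambda^2)\eta k+2\lambda^2k\le r+A\{1-\eta/(3\kappa)\}.$$

The ratio of these two bounds is at least $1+\eta/(4\kappa)$ for large $r$. □

We shall hide correlations whose first moment differs between the two priors, while their next $D-1$ moments agree.

**Lemma 9.** *Let $0\le q<1$. There is $c_0\in(0,1/8]$ with the following property. For an integer $D\ge1$, put $s=\lfloor D^q\rfloor$ and $\eta=c_0s/D$. There are $\tau_1,\dots,\tau_s>0$ and probability measures $\nu_a^0,\nu_a^1$ on $[-\tau_a,\tau_a]$ such that*

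$$\sum_a\tau_a^q\le1,\qquad\sum_a\tau_a\le\frac18,\qquad\sum_a\int x^d\,d(\nu_a^0-\nu_a^1)=\eta1\{d=1\}\quad(1\le d\le D).\tag{27}$$

*Proof.* The interpolation formula of M. Riesz [22, Chapter X] states that a trigonometric polynomial $H$ of degree at most $D$ satisfies

$$H'(0)=\sum_{j=1}^{2D}\frac{(-1)^{j+1}H(x_j)}{4D\sin^2(x_j/2)},\qquad x_j=\frac{(2j-1)\pi}{2D}.$$

The absolute weights sum to $D$, as one sees by taking $H(x)=\sin Dx$. Modulo $2\pi$, the nodes are $\pm(2j-1)\pi/(2D)$ for $j\le D$, with absolute weights at most $D/(2j-1)^2$.

Apply the formula to $H(x)=p(\sin x)$. It gives a signed measure $\nu$ on $[-1,1]$ such that $\int p\,d\nu=p'(0)$ for polynomials of degree at most $D$, and

$$|\nu|([-1,1])\le D,\qquad|\nu|(\{|x|\ge y\})\le5/y.$$

Cut each of the positive and negative parts of $(s/D)\nu$ into $s$ pieces in decreasing order of $|x|$. Fill each piece up to mass one before starting the next, splitting atoms if necessary. Complete each piece to a probability measure by an atom at zero.

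The $a$th pieces lie in $[-y_a,y_a]$, where $y_1=1$ and $y_a=\min\{1,5s/(D(a-1))\}$. Moreover,

$$\sum_ay_a\le\sum_ay_a^q\le1+\frac{5^qsD^{-q}}{1-q}\le1+\frac5{1-q}.$$

Rescaling by $x\mapsto c_0x$ with a small $c_0$ gives (27). For $q=0$, the first inequality in (27) holds because $s=1$. □

For $j=0,1$, define a prior on one block as follows. Draw $s$ independent uniform perfect matchings of $\{1,\dots,\ell\}$. Give the edges of the $a$th matching independent weights with law $\nu_a^j$. The covariance matrix is $I$ plus the sum of the weighted adjacency matrices. The mean is zero for $j=0$. For $j=1$ it is $\xi\ell^{-1/2}(1,\dots,1)^T$, with an independent $\xi\sim N(0,\eta)$. Let $\mathbb Q_j$ be the resulting law of the block.

**Lemma 10.** *One has $\limsup_{\ell\to\infty}\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\le2^{s+1-D}$.*

*Proof.* For a power series $G(z)=\sum_\beta c_\beta z^\beta$ in $\ell$ variables, put $\|G\|_*^2=\sum_\beta\beta!\,c_\beta^2$. Let

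$$G^j(z)=E_{\mathbb Q_j}\exp(\langle z,Y\rangle-\|z\|^2/2).$$

Both laws are mixtures of centered normal laws with eigenvalues in $[3/4,5/4]$. They therefore have square integrable densities relative to $N(0,I)$. Parseval's identity for Hermite polynomials gives

$$2\,\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\le\|G^0-G^1\|_*.\tag{28}$$

By independence, $G^j=\prod_{a=0}^sG_a^j$. Here $G_0^0=1$ and $G_0^1=\exp\{\eta(\sum_iz_i)^2/(2\ell)\}$. For $a\ge1$, the factor $G_a^j$ is the expectation of $\prod\exp(x_{ii'}z_iz_{i'})$ over the edges of the $a$th matching, where $x_{ii'}$ are the weights.

Consider one matching factor, and let $m_d$ be the $d$th moment of its weights. The coefficient of $z^\beta$ vanishes unless each exponent $d\ge1$ occurs in $\beta$ an even number $2n_d$ of times. In that case it equals

$$\frac{\prod_d(2n_d-1)!!\,(m_d/d!)^{n_d}}{(\ell-1)(\ell-3)\cdots(\ell-2N+1)},\qquad N=\sum_dn_d.\tag{29}$$

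*Low degrees.* Fix $\beta$, with support of size $b$. By (29), $\ell^{b/2}$ times the coefficient of $z^\beta$ converges to

$$\sum_\pi\ \prod_{\{i,i'\}\in\pi}\frac{m_{\beta_i}}{\beta_i!},\tag{30}$$

where $\pi$ runs over the pairings of the support that join equal exponents. The same holds for $G_0^j$, with $m_1=j\eta$ and $m_d=0$ for $d\ge2$.

Now multiply the factors. A decomposition of $\beta$ with overlapping supports contributes $o(\ell^{-b/2})$. A decomposition with disjoint supports assigns each pair to one factor. Hence (30) also describes $G^j$, with $m_d$ replaced by its sum over $a=0,\dots,s$. By (27), these sums agree for $j=0,1$ when $d\le D$.

The coefficients are symmetric in the variables. In degrees at most $2D$ there are finitely many exponent patterns, and $O(\ell^b)$ monomials with support of size $b$. Only moments with $d\le D$ occur in (30). The part of $G^0-G^1$ of degree at most $2D$ therefore tends to zero in norm.

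*High degrees.* Put $\lambda_0=2\eta$ and $\lambda_a=2\tau_a$, so that $\sum_a\lambda_a\le1/2$. Write $G_a^j(z)=H_a(\sqrt{\lambda_a}\,z)$. For $a\ge1$, $H_a$ is a matching factor with $|m_d|\le2^{-d}$. Counting the monomials in (29), with $N\le\ell/2$, gives

$$\|H_a\|_*^2=\sum_{(n_d)}\ \prod_{i=1}^N\frac{\ell-2i+2}{\ell-2i+1}\prod_d\frac{\{(2n_d-1)!!\}^2}{(2n_d)!}m_d^{2n_d}\le\prod_{d\ge1}(1-2\cdot4^{-d})^{-1}\le4.$$

Also $\|H_0\|_*^2\le(3/4)^{-1/2}\le4$.

Let $c_\beta$ and $c_{a,\beta}$ be the coefficients of $G^j$ and $H_a$. The Cauchy–Schwarz inequality and the multinomial theorem give

$$\beta!\,c_\beta^2\le\Big(\sum_a\lambda_a\Big)^{|\beta|}\sum_{\beta^{(0)}+\dots+\beta^{(s)}=\beta}\ \prod_a\beta^{(a)}!\,c_{a,\beta^{(a)}}^2.$$

Thus $\sum_\beta2^{|\beta|}\beta!\,c_\beta^2\le4^{s+1}$. The part of each $G^j$ of degree above $2D$ has norm at most $2^{s+1-D}$. The lemma follows from (28). □

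**Theorem 11.** *For $q\in[0,1]$, $K\ge2$, and all sufficiently large $r$,*

$$c(\log r)^{q-1}\le\mathcal E(r;\mathscr S_q(K))\le C(\log r)^{q-1}.\tag{31}$$

*The upper bound is attained by (16) with the choice (13). The lower bound holds with two candidate models and arbitrarily small leverage.*

*Proof.* If $R^*\ge r$ and $h\le1/r$, then $\varepsilon_*\le\varepsilon(\sqrt r)$. So the upper bound follows from Theorem 5.

For the lower bound, first let $q<1$ and $D=\lceil12\log_2r\rceil$. Use the priors of Lemma 10 independently on the $k$ blocks, with an independent standard normal last error. By (27), every covariance matrix drawn has unit diagonal, eigenvalues in $[7/8,9/8]$, and $\sum_j|\Omega_{ij}|^q\le2$.

For large $r$ we have $s+1\le D/2$, so $k2^{s+1-D}\le kr^{-6}<1/r$. The total variation condition of Lemma 8 therefore holds for all large $\ell$. That lemma applies with $\kappa=2$ and $\eta=c_0s/D\ge c(\log r)^{q-1}$.

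For $q=1$, let prior 0 have block covariance $I+\mathbf1\mathbf1^T/(2\ell)$ and last variance $1+1/(2\ell)$. Let prior 1 have $\Omega=I$ and the random block means above with $\eta=1/2$. The marginal laws differ only in the last coordinate, and their distance tends to zero as $\ell\to\infty$. Apply Lemma 8 again. □

Finally, we show that information about the variances cannot be dropped. For $0<\Delta\le1/4$, let $\mathscr H_\Delta$ be the class of covariance matrices with diagonal entries in $[1-\Delta,1+\Delta]$ and at most one nonzero off-diagonal entry in each row, of absolute value at most $\Delta$.

**Theorem 12.** *For every $\Delta\in(0,1/4]$, one has $\liminf_{r\to\infty}\mathcal E(r;\mathscr H_\Delta)>0$.*

*Proof.* We first construct a mixture of centered bivariate normal laws whose dependence has rank one. Let $p(x,y;u,v,\gamma)$ be the centered normal density with variances $u,v$ and covariance $\gamma$. Its Fourier transform shows that

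$$\partial_\gamma p=\partial_x\partial_yp,\qquad\Box p=0,\qquad\text{where }\Box=\partial_\gamma^2-4\partial_u\partial_v.$$

Put $a(u)=\{\Delta^2-(u-1)^2\}_+$, $A=a(u)a(v)$, and $\Phi=(A-\gamma)_+^3$ for $\gamma\ge0$. The function $\Phi$ is twice continuously differentiable with compact support, and

$$\Box\Phi=6(A-\gamma)_+\{1-4A_uA_v-2(A-\gamma)A_{uv}\}\ge0,$$

because $|A_uA_v|$ and $|AA_{uv}|$ are at most $4\Delta^6$. Integration by parts gives

$$\int_{\gamma>0}p\,\Box\Phi\,du\,dv\,d\gamma=\int(3A^2p+A^3\partial_x\partial_yp)\big|_{\gamma=0}\,du\,dv.\tag{32}$$

Let $U$ have density proportional to $a^2$, and let $p_u$ be the $N(0,u)$ density. Define

$$p_*(x)=Ep_U(x),\qquad\chi(x)=\frac{x\,E\{a(U)U^{-1}p_U(x)\}}{p_*(x)}.$$

The function $\chi$ is odd and $|\chi(x)|\le|x|/12$, so $\mathcal I=\int\chi^2p_*<1$. By (32), drawing $(u,v,\gamma)$ from the density proportional to $\Box\Phi$ produces the pair density

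$$p_*(x)p_*(y)\{1+\chi(x)\chi(y)/3\}.\tag{33}$$

Under prior 0, let $\theta=0$, draw a uniform perfect matching of the block, and draw the covariance matrices of its pairs independently in this way. Under prior 1, let the errors be independent, with variances $U_i$ that are independent copies of $U$. Let $\theta_i=\xi a(U_i)/\sqrt\ell$, with an independent $\xi\sim N(0,1/3)$. Both priors are supported in $\mathscr H_\Delta$.

We compare the block laws through their densities $d_0,d_1$ relative to $p_*^{\otimes\ell}$. Let $\mathsf e_j$ be the elementary symmetric polynomials in $\chi(x_1),\dots,\chi(x_\ell)$. By (33),

$$d_0=\sum_{j\le\ell/2}\frac{(2j-1)!!\,3^{-j}\,\mathsf e_{2j}}{(\ell-1)(\ell-3)\cdots(\ell-2j+1)}.$$

The terms are orthogonal, and the $j$th has squared norm at most $(2\mathcal I^2/9)^j$. Replacing its denominator by $\ell^j$ gives the expansion of

$$d_*=E_\xi\prod_i\{1+\xi\chi(x_i)/\sqrt\ell\}.$$

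By dominated convergence, $\|d_0-d_*\|_{L^2}\to0$.

Now fix $\xi$ and put $b=\xi/\sqrt\ell$. Under prior 1 the coordinates are then independent. For $|b|\le1$, their density relative to $p_*$ is

$$\frac{Ep_U(x-ba(U))}{p_*(x)}=1+b\chi(x)+O\{b^2(1+x^2)\exp|x|\},$$

and the remainder has mean zero. All inner products between this function and $1+b\chi$, including their squared norms, equal $1+b^2\mathcal I+O(|b|^3)$. Their $\ell$th powers have the same limit. So the two $\ell$-fold products differ by $o(1)$ in $L^2$.

Their $L^1$ distance is at most $1+\exp(\xi^2\mathcal I/2)$, which is integrable in $\xi$. Hence $\|d_1-d_*\|_{L^1}\to0$, and the total variation distance between the block laws tends to zero.

Use these priors independently on the $k$ blocks, with an independent standard normal last error, and take $\ell$ large. Lemma 8 applies with $\eta=\{Ea(U)\}^2/3$ and a constant $\kappa$ depending only on $\Delta$. □

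## 6. Conclusions

Optimal averaging of nested restricted models does not require knowing which errors are correlated. For Gaussian errors with a common variance and a sparse, well-conditioned covariance matrix, the penalty can be recovered from nonlinear functions of the residuals. The resulting weights are asymptotically optimal over the whole simplex when the leverage vanishes and the optimal risk diverges. The worst-case relative price is of exact order $(\log r)^{q-1}$. Bounded row sums alone do not suffice, and unknown variances cannot in general be combined with an unknown pattern.

The results have three limitations. First, Lemma 1 uses joint normality, and no claim is made for other error laws. Second, Lemma 3 requires nested models. Third, the constants have not been optimized and finite sample performance has not been examined. Theorem 11 shows that logarithmic convergence is unavoidable in the worst case, so reliable information on the dependence pattern should be used when it is available.
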